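\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algo}{Procedure}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\mP}{\mathbb P}
\newcommand{\pl}{\tilde\ell}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}

\title{A short proof of the simultaneous directional bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heller and Solari gave two procedures that bound the number of positive and of negative (or non-positive) parameters in all subsets of $n$ parameters at once: directional closed testing, and partitioning with adaptive local tests. They proved that both are valid given the observed signs, that partitioning has unconditional error at most $(1-2^{-n})\alpha$, that its bounds are never the weaker ones, and that it runs in polynomial time. We derive all of this, under the same assumptions, from one formula. Each bound is a minimum over the same family of sets, the plausible locations of the wrong observed signs. Coverage follows by substituting the true set, the comparison by dropping a non-negative term, and the algorithm by sorting. The proof uses no theorem on closed testing or partitioning. It also lowers the worst-case number of local tests from order $n^4$ to $n^3$, and an optional refinement lowers it to $n^2$.
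\end{abstract}

\section{Introduction}

Suppose that $n$ independent studies concern real parameters $\theta_1,\ldots,\theta_n$, and that their signs are what matters. For $I\subseteq[n]=\{1,\ldots,n\}$, let $n^+(I)$, $n^-(I)$ and $n^0(I)$ count the indices in $I$ whose parameter is positive, negative and zero. An analyst who picks $I$ after seeing the data needs confidence bounds that hold for every $I$ together.

\citet{HS} provide two such procedures. Directional closed testing (DCT) bounds $n^+(I)$ and $n^-(I)$ from below. Partitioning with adaptive local tests (AP) bounds $n^+(I)$ and $n^-(I)+n^0(I)$ from below, and the less demanding target allows larger bounds. Their main results are Propositions 3.1, 4.2 and 4.3 and display (12), in the numbering of the arXiv version of August 2023. We collect these in Theorem \ref{thm-main} and give a short, self-contained proof.

\subsection{Earlier results and their proofs}

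Directional error control for stepwise and closed tests goes back to \citet{Shaffer} and \citet{Finner}. Rescaling the $p$-values that fall below a threshold, and conditioning on which ones do, was studied by \citet{Zhao} and \citet{Ellis}. Heller and Solari condition in this way on all $n$ observed signs. For the resulting gain in the unconditional level they also refer to \citet{Mohamad}.

The only proof of Theorem \ref{thm-main} that we know of is theirs, and it treats the two procedures separately. Coverage of DCT rests on the closure principle of \citet{Marcus} and the post-hoc bound of \citet{GS}. Coverage of AP rests on a proposition derived from the partitioning principle \citep{FS}. The comparison is proved by contradiction with the help of Lemma 1 of \citet{GHS}, and the equality cases by a further calculation. The algorithm, in their Proposition D.1, groups the orthants by their numbers of positive coordinates inside and outside $I$, splits both groupings by Vandermonde convolutions, and runs four nested loops.

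Several ideas that we use are known. Minimizing over all unrejected sets is the method of \citet{GW}. Its equivalence with closed testing is the lemma just mentioned, which \citet{GHS} attribute to \citet{HSG}; we include the two-line argument. \citet{BK} view both closed testing and partitioning as projections of a confidence set for a binary vector. Replacing $p$-values by the largest available ones is the usual shortcut for monotone symmetric tests \citep{GS,Dobriban}.

\subsection{An overview of the argument}

We describe an orthant by the set $V$ of coordinates in which it disagrees with the observed signs. Heller and Solari use this substitution at the end of their comparison proof, for the equality cases. We make it at the start, and obtain a formula for all four bounds and all $I$ (Proposition \ref{prop-formula}).

The probabilistic step, conditioning on the signs, remains theirs. The simplification is in everything around it. One inequality now gives both coverage statements, the comparison can be read off the formula, and the convolutions disappear. The formula also shows that the observed directions outside $I$ are irrelevant to the search, which removes one of the four loops.

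The procedures are recalled in \S~\ref{sec-background}, the formula is in \S~\ref{sec-formula}, and the theorem is in \S~\ref{sec-main}. A small example follows in \S~\ref{sec-app}, and we close in \S~\ref{sec-disc}. The whole proof of the theorem is \S~\ref{app-formula} and \S~\ref{app-main} of the appendix.

\section{Background on the two procedures}\label{sec-background}

The setting and definitions are those of \citet{HS}. We fix $\alpha\in(0,1)$ and omit it from the notation for the bounds.

\paragraph{The $p$-values}
Call a random variable $y\in[0,1]$ \emph{valid} if $\mP(y\le t)\le t$ for all $t\in[0,1]$. For each $i$ we have a $p$-value $p_i$ that is valid when $\theta_i\le0$, and $q_i=1-p_i$ is valid when $\theta_i\ge0$. Put
\[
\cS^-=\{i:p_i\le 1/2\},\qquad \cS^+=\{i:p_i>1/2\},\qquad x_i=2\min(p_i,q_i).
\]
The superscript names the null hypothesis selected for testing, so the data suggest $\theta_i>0$ on $\cS^-$ and $\theta_i<0$ on $\cS^+$. We write $\cS=(\cS^-,\cS^+)$ for the observed signs, and condition only on events of positive probability. The distributional assumptions are:
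\begin{description}
\item[$(A1)$] If $\theta_i\le 0$, then $x_i$ is valid given $i\in\cS^-$. If $\theta_i\ge0$, then $x_i$ is valid given $i\in\cS^+$.
\item[$(A2)$] The variables $p_1,\ldots,p_n$ are independent.
\end{description}

\paragraph{The local tests}
A \emph{combining function} $f$ turns any finite list of independent valid $p$-values into one valid $p$-value. The functions of Fisher and of Simes are examples. For $V\subseteq[n]$ write $x_V=(x_i)_{i\in V}$, and set $f(x_\emptyset)=1$. The local test $\phi_V$ equals $1$ if $f(x_V)\le\alpha$, and $0$ otherwise. For computation we also assume:
\begin{description}
\item[$(A0)$] The function $f$ is non-decreasing in each argument and invariant under permutations of its arguments.
\end{description}

\paragraph{Directional closed testing}
Let $\bar\phi_W=\min\{\phi_V:V\supseteq W\}$ and
\[
\ell(J)=\min\{|J\setminus W|: W\subseteq J,\ \bar\phi_W=0\}.
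\]
The DCT bounds are $\ell^+(I)=\ell(I\cap\cS^-)$ and $\ell^-(I)=\ell(I\cap\cS^+)$.

\paragraph{Partitioning with adaptive local tests}
For $K\subseteq[n]$, the orthant hypothesis $\{i:\theta_i>0\}=K$ is tested by
\[
\psi_K=\phi_{(K^c\cap\cS^-)\cup(K\cap\cS^+)}.
\]
The confidence set for $n^+(I)$ consists of the values taken on unrejected orthants,
\[
\cN^+(I)=\{|K\cap I|:K\subseteq[n],\ \psi_K=0\}.
\]
The AP bounds are $\pl^+(I)=\min\cN^+(I)$ and $\pl^-(I)=|I|-\max\cN^+(I)$.

\section{One formula for the four bounds}\label{sec-formula}

Consider the family
\[
\cU=\{V\subseteq[n]:f(x_V)>\alpha\},
\]
which always contains $\emptyset$. A member of $\cU$ can be read as a plausible guess at which observed signs are wrong. Given $I$, we split $[n]$ into three blocks,
\[
A=I\cap\cS^-,\qquad B=I\cap\cS^+,\qquad C=I^c.
\]
If the guess $V$ is right, the positive parameters in $I$ are those in $A\setminus V$ and those in $B\cap V$. AP counts both groups, and DCT counts only the first.

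\begin{proposition}\label{prop-formula}
For all data and all $I\subseteq[n]$,
\[
\cN^+(I)=\{|A\setminus V|+|B\cap V|:V\in\cU\},
\]
and
\begin{equation}\label{eq-formula}
\begin{aligned}
\ell^+(I)&=\min_{V\in\cU}|A\setminus V|, &\qquad \pl^+(I)&=\min_{V\in\cU}\big(|A\setminus V|+|B\cap V|\big),\\
\ell^-(I)&=\min_{V\in\cU}|B\setminus V|, &\qquad \pl^-(I)&=\min_{V\in\cU}\big(|B\setminus V|+|A\cap V|\big).
\end{aligned}
\end{equation}
\end{proposition}

\section{Simultaneous inference from the formula}\label{sec-main}

\subsection{Coverage, comparison and computation}

Let $T=\{i\in\cS^-:\theta_i\le0\}\cup\{i\in\cS^+:\theta_i\ge0\}$ index the selected null hypotheses that are true. As in \citet{HS}, an evaluation of $f$ counts as one step of computation.

\begin{theorem}\label{thm-main}
Assume $(A1)$--$(A2)$ in parts (i) and (ii), and $(A0)$ in part (iv). For every $\theta\in\mathbb R^n$:
\begin{enumerate}
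\item[(i)] $\mP_\theta(\phi_V=1\mid\cS)\le\alpha$ for each $V\subseteq T$ determined by $\cS$, and
\[
\mP_\theta\big(n^+(I)\ge\ell^+(I),\ n^-(I)\ge\ell^-(I)\text{ for all }I\ \big|\ \cS\big)\ge1-\alpha .
\]
\item[(ii)] The event $G=\{n^+(I)\in\cN^+(I)\text{ for all }I\}$ satisfies
\[
\mP_\theta(G\mid\cS)\ge1-\alpha,\qquad \mP_\theta(G)\ge1-(1-2^{-n})\alpha .
\]
On $G$, both $n^+(I)\ge\pl^+(I)$ and $n^-(I)+n^0(I)\ge\pl^-(I)$ hold for all $I$.
\item[(iii)] $\pl^+(I)\ge\ell^+(I)$ and $\pl^-(I)\ge\ell^-(I)$ for all $I$. If $I\subseteq\cS^-$, then $\pl^+(I)=\ell^+(I)$ and $\pl^-(I)=\ell^-(I)=0$. If $I\subseteq\cS^+$, the same holds with $+$ and $-$ interchanged.
\item[(iv)] After the $x_i$ are sorted, $\cN^+(I)$ and all four bounds for a non-empty $I$ can be computed in
\[
(|A|+1)(|B|+1)(|C|+1)=O\big(|I|^2\max(1,|I^c|)\big)
\]
evaluations of $f$.
\end{enumerate}
\end{theorem}

Part (iv) is stronger than the original bound $O(|I|^2\max(1,|I^c|^2))$. That bound is at least of order $n^2$, so it also absorbs the sorting.

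The algorithm behind (iv) is as follows. Fix an ordering of $[n]$ along which $x_i$ is non-increasing. For $0\le a\le|A|$, $0\le b\le|B|$ and $0\le c\le|C|$, let $V(a,b,c)$ consist of the first $a$ elements of $A$, the first $b$ of $B$ and the first $c$ of $C$. Evaluate
\[
g(a,b,c)=f\big(x_{V(a,b,c)}\big),
\]
and apply Proposition \ref{prop-formula} using only the sets $V(a,b,c)$ with $g(a,b,c)>\alpha$. In particular,
\begin{equation}\label{eq-grid}
\cN^+(I)=\{|A|-a+b: g(a,b,c)>\alpha\}.
\end{equation}

\begin{remark}
The unconditional bound in (ii) uses the validity of $p_i$ and $q_i$ themselves, which is part of the original setting and does not follow from $(A1)$. To see this, take $\theta=0$ and Fisher's function, and let each $p_i$ be uniform on $[0,1/2]$ with probability $\lambda$ and uniform on $(1/2,1]$ otherwise. Then $(A1)$ holds at this $\theta$. The false claim $\pl^+([n])>0$ is made exactly when $\phi_{\cS^-}=1$, which has probability $\{1-(1-\lambda)^n\}\alpha$. The constant in (ii) is attained at $\lambda=1/2$. It is exceeded for $\lambda>1/2$, where $p_i$ is not valid.
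\end{remark}

\subsection{A quadratic search}

This subsection is not needed for Theorem \ref{thm-main}. When only the bounds are wanted, most of the triples $(a,b,c)$ can be skipped. Let $a_m$ be the number of elements of $A$ among the first $m$ elements of $A\cup C$.

\begin{algo}[Search for $\pl^+(I)$]\label{algo-scan} $ $
\begin{enumerate}
\item[Step 1] Set $d=0$.
\item[Step 2] For each $b=0,\ldots,|B|$ and $m=0,\ldots,n-|B|$, start from $a=\max(a_m,b+d+1)$. While $a\le\min(m,|A|)$ and $g(a,b,m-a)>\alpha$, set $d=a-b$ and then increase $a$ by one.
\item[Step 3] Return $|A|-d$.
\end{enumerate}
\end{algo}

\begin{proposition}\label{prop-scan}
Under $(A0)$, Procedure \ref{algo-scan} returns $\pl^+(I)$ after at most $(|I|+1)(n+1)$ evaluations of $f$. With $A$ and $B$ interchanged, it returns $\pl^-(I)$.
\end{proposition}

\section{An application to subgroup analysis}\label{sec-app}

For the four breast cancer subgroups of \citet{Gail}, Heller and Solari obtain $\cS^-=\{1\}$ and $x=(0.0403,\,0.1020,\,0.4451,\,0.0068)$. Take $I=[4]$, so that $A=\{1\}$, the block $B$ is ordered as $3,2,4$, and $C$ is empty. With Simes' function, the values of $g(a,b,0)$ are
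\[
\begin{array}{c|cccc}
 & b=0 & b=1 & b=2 & b=3\\ \hline
a=0 & \mathbf{1} & \mathbf{0.445} & \mathbf{0.204} & 0.020\\
a=1 & 0.040 & \mathbf{0.081} & \mathbf{0.121} & 0.027
\end{array}
\]
where bold marks the entries above $\alpha=0.05$. Over these entries, $\ell^+(I)=\min(1-a)=0$ and $\ell^-(I)=\min(3-b)=1$, while $1-a+b$ takes the values $1,2,3$. Thus DCT gives $n^-(I)\ge1$ and AP gives $1\le n^+(I)\le3$, in agreement with the original analysis. The gain of AP has a simple explanation: every plausible guess that overturns the sign of subgroup 1 also overturns a sign in the other direction.

\section{Concluding remarks}\label{sec-disc}

The proof keeps the assumptions apart. Proposition \ref{prop-formula} and the comparison use only $\phi_\emptyset=0$, so they hold for any local tests. Monotonicity and symmetry are used only for computation. Independence enters through inequality \eqref{eq-key} below and through the factor $2^{-n}$. Hence the conditional guarantees of both procedures extend to any dependent model in which \eqref{eq-key} can be verified. We do not know whether the count in Proposition \ref{prop-scan} can be reduced in order under $(A0)$ alone.

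\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop-formula}}\label{app-formula}

\begin{proof}
We have $\bar\phi_W=0$ exactly when $W$ lies in some $V\in\cU$. For a given $V$, the best $W\subseteq J$ is $J\cap V$. Hence $\ell(J)=\min_{V\in\cU}|J\setminus V|$, which gives the left column of \eqref{eq-formula}.

By definition $\psi_K=\phi_{K\triangle\cS^-}$, where $\triangle$ is the symmetric difference. The unrejected orthants are therefore $K=\cS^-\triangle V$ with $V\in\cU$, and for these $K\cap I=(A\setminus V)\cup(B\cap V)$ and $I\setminus K=(B\setminus V)\cup(A\cap V)$. This gives $\cN^+(I)$ and the right column.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}\label{app-main}

\begin{proof}
Given $\cS$, the set $T$ is fixed. Conditioning on $\cS$ restricts each $p_i$ to its own interval, so the $x_i$ remain independent by $(A2)$, and those with $i\in T$ are valid by $(A1)$. Since $f$ is a combining function and $\emptyset\in\cU$, each $V\subseteq T$ determined by $\cS$ satisfies
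\begin{equation}\label{eq-key}
\mP_\theta(V\notin\cU\mid\cS)\le\alpha\,\mathbf 1\{V\ne\emptyset\}.
\end{equation}

(i) The first claim is contained in \eqref{eq-key}. The parameters in $A\setminus T$ are positive and those in $B\setminus T$ are negative. So if $T\in\cU$, taking $V=T$ in \eqref{eq-formula} gives $\ell^+(I)\le n^+(I)$ and $\ell^-(I)\le n^-(I)$ for all $I$. Apply \eqref{eq-key} to $T$.

(ii) Let $E=\cS^-\triangle\{i:\theta_i>0\}$ be the set of wrong signs. Then $E\subseteq T$ and $n^+(I)=|A\setminus E|+|B\cap E|$ for all $I$. So $E\in\cU$ implies $G$, and \eqref{eq-key} gives
\[
\mP_\theta(G^c\mid\cS)\le\alpha,\qquad \mP_\theta(G^c)\le\alpha\,\mP_\theta(E\ne\emptyset).
\]
The event $i\in E$ is $\{p_i\le1/2\}$ if $\theta_i\le0$, and $\{q_i<1/2\}$ if $\theta_i>0$. These events are independent and, by validity, each has probability at most $1/2$. Hence $\mP_\theta(E=\emptyset)\ge2^{-n}$. On $G$ we have $\pl^+(I)\le n^+(I)\le|I|-\pl^-(I)$, which is the last claim.

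(iii) The right column of \eqref{eq-formula} adds a non-negative term to the left. If $I\subseteq\cS^-$, then $B=\emptyset$. The two minima in the first row then coincide, and $V=\emptyset$ makes both in the second row zero. The case $A=\emptyset$ is symmetric.

(iv) Let $V\in\cU$ have $a,b,c$ elements in $A,B,C$. In each block, replace the $k$th element of $V$ by the $k$th element of the block, for every $k$. This turns $V$ into $V(a,b,c)$ and lowers no argument of $f$, so $V(a,b,c)\in\cU$ by $(A0)$. The quantities in Proposition \ref{prop-formula} depend on $V$ only through $a$ and $b$. It therefore suffices to examine the $(|A|+1)(|B|+1)(|C|+1)$ sets $V(a,b,c)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop-scan}}

\begin{proof}
Call $(a,b,c)$ accepted if $g(a,b,c)>\alpha$. By \eqref{eq-grid}, we need the largest value of $a-b$ over accepted triples. The initial value $d=0$ is attained by $(0,0,0)$.

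Fix $b$ and $m=a+c$. At $a=a_m$, the set $V(a,b,m-a)$ contains the first $m$ elements of $A\cup C$, so $g(a,b,m-a)$ is maximal there. For $a\ge a_m$, increasing $a$ by one exchanges one of those $m$ elements for a later one, and cannot increase $g$. Thus, if any $a$ is accepted and $a^*$ is the largest, then $a^*\ge a_m$ and all of $a_m,\ldots,a^*$ are accepted. Step 2 then replaces $d$ by $\max(d,a^*-b)$. If no $a$ is accepted, it leaves $d$ unchanged. The final $d$ is therefore the required maximum.

Every acceptance raises $d$, and $d\le|A|$. Every pair $(b,m)$ causes at most one rejection. The number of evaluations is thus at most $|A|+(|B|+1)(n+1)\le(|I|+1)(n+1)$. Interchanging $A$ and $B$ interchanges the rows of \eqref{eq-formula}, which gives the claim for $\pl^-(I)$.
\end{proof}

\end{document}
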